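# A TRANSFER THEOREM FOR NONEXPANSIVE MAPPINGS AND LIPSCHITZ MONOTONE VARIATIONAL INEQUALITIES WITH NONSUMMABLE COMPUTATIONAL ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the values of a nonexpansive mapping in a Hilbert space are computed with errors at most $\delta$. We prove that they can be corrected one at a time, without extra evaluations, so that they become exact values of a single $(1+\theta)$-Lipschitz mapping within $e^{c/\theta}\delta$ of the given one. The bound depends neither on the number of evaluations nor on the dimension. Thus, under nonsummable errors, every deterministic method can be made to run exactly on a nearby problem. This applies to fixed point problems on bounded convex sets and, with a larger Lipschitz constant, to Lipschitz monotone variational inequalities. The correction rule is obtained nonconstructively. We also show that in infinite dimensions there is no such rule for strongly monotone operators if the Lipschitz bound is replaced by a bound on the values.

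*2020 Mathematics Subject Classification*: 47H05, 47H09, 65K15, 54C20.

*Key words and phrases*: Computational error, Hilbert space, Lipschitz extension, Nonexpansive mapping, Variational inequality.

## 1. INTRODUCTION

Methods for variational inequalities and fixed point problems are traditionally analyzed with exact data or with summable errors [4, 9]. Zaslavski [10] showed that the subgradient method still produces good approximate solutions when its errors are merely bounded by a small constant. Such results are now available for many methods, each with its own proof. See [11] and, for regularized proximal point and Tseng methods, [7].

Here we ask whether one theorem can cover all methods at once. We try to correct each computed value as it arrives, so that the whole infinite run becomes an exact run on a nearby problem. Every property proved for exact data then holds for that problem, including rates and convergence of the iterates.

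The idea of such a transfer is taken from Kerger, Molinaro, Jiang and Basu [5], which is the closest earlier work. They treat convex minimization, and their correction uses function values. Their error bound is proportional to the sum of the errors, so over an infinite run it again requires summability. We treat operators, for which no function values exist, and our bound does not grow with time.

Let $X$ be a real Hilbert space, and let $B(x,r)$ be the closed ball with center $x$ and radius $r$. We write $P_C$ for the projection onto a nonempty closed convex set $C$. For $\alpha\in\mathbb R$, a mapping $f$ is called *$\alpha$-monotone* if
$$\langle f(x)-f(y),x-y\rangle\ge\alpha\|x-y\|^2$$
on its domain. A mapping is *nonexpansive* if it is 1-Lipschitz, and $J$ is *firmly nonexpansive* if $2J-I$ is nonexpansive. We use two known extension theorems.

**Proposition 1.1.** *Let $D\subset X$ be nonempty.*

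(a) (Kirszbraun–Valentine, see [4]) *A nonexpansive mapping $D\to X$ has a nonexpansive extension to $X$.*

(b) ([3]) *A firmly nonexpansive mapping $J:D\to X$ has a firmly nonexpansive extension to $X$ with values in the closed convex hull of $J(D)$.*

Suppose that a mapping is evaluated at points $x_0,x_1,\dots$ and that the computer returns $y_0,y_1,\dots$. Borrowing a term from [1], we call any function $\Phi$ from finite sequences in $X\times X$ to $X$ a *filter*. Its *outputs* are
$$z_i=\Phi\big((x_0,y_0),\dots,(x_i,y_i)\big),\qquad i\ge0.$$
A filter makes no evaluations of its own, does not know the future points, and cannot revise an output. The points $x_i$ may repeat, accumulate, and depend on earlier outputs.

Our main result is the following.

**Theorem 1.1.** *There is an absolute constant $c$ such that for each $\theta\in(0,1]$ and each $\delta>0$ there is a filter with the following property. Let $D\subset X$, let $T:D\to X$ be nonexpansive, and let*
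$$x_i\in D,\qquad \|y_i-T(x_i)\|\le\delta\quad\text{for all } i\ge0.$$
*Then there is a $(1+\theta)$-Lipschitz mapping $\widetilde T:X\to X$ such that $z_i=\widetilde T(x_i)$ for all $i\ge0$ and*
$$\|\widetilde T(x)-T(x)\|\le e^{c/\theta}\delta\quad\text{for all }x\in D.\tag{1.1}$$

Proposition 1.1(a) always provides an output consistent with the earlier ones. The difficulty is to keep the outputs from drifting away from $T$. Extensions which stay close to a *known* mapping were constructed in [6], but here $T$ is unknown.

Because the Lipschitz constant in Theorem 1.1 can be taken close to 1, the theorem also applies to monotone operators.

**Theorem 1.2.** *Let $0\le\alpha\le L$, $0<\mu\le L$ and $\delta>0$. There is a filter with the following property. Let $D\subset X$, let $f:D\to X$ be $\alpha$-monotone and $L$-Lipschitz, and let $x_i\in D$ and $\|y_i-f(x_i)\|\le\delta$ for all $i\ge0$. Then there is an $(\alpha-\mu)$-monotone, $(4L^2/\mu)$-Lipschitz mapping $F:X\to X$ such that $z_i=F(x_i)$ for all $i\ge0$ and*
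$$\|F(x)-f(x)\|\le e^{3cL^2/\mu^2}\delta\quad\text{for all }x\in D.$$

By a *method* we mean any deterministic rule which chooses evaluation points and iterates from the values received so far. It may use memory, inertia, line searches, and exactly known operations such as $P_C$. In a *filtered run* it receives $z_i$ in place of $y_i$.

**Corollary 1.3.** *Let $C\subset X$ be nonempty, closed and convex, and let all evaluations have errors at most $\delta$. In each of the following cases there is a filter, independent of the unknown mapping and of the method, for which every filtered run has the stated form.*

(i) *Let $C$ have finite diameter $R>\delta$ and let $T:C\to C$ be nonexpansive. The run is an exact run on a nonexpansive $\widehat T:C\to C$ with*
$$\sup_{x\in C}\|\widehat T(x)-T(x)\|\le\frac{(2c+1)R}{\ln(R/\delta)}.$$

(ii) *Let $f$ be $\alpha$-monotone and $L$-Lipschitz on a set containing $C$, where $0<\alpha\le L$. The run is an exact run on an $(\alpha/2)$-monotone, $(8L^2/\alpha)$-Lipschitz operator. The solutions of the two variational inequalities on $C$ differ by at most $e^{12cL^2/\alpha^2}\delta/\alpha$.*

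(iii) *Let $C\subset B(0,R)$, let $f$ be monotone and $L$-Lipschitz on a set containing $C$, and let $0<\epsilon\le LR$ and $2\delta\le\epsilon e^{-12cL^2R^2/\epsilon^2}$. The run is an exact run on a monotone $(10L^2R/\epsilon)$-Lipschitz operator. Each solution $u$ of its variational inequality on $C$ satisfies*
$$\langle f(u),x-u\rangle\ge-\epsilon\|x-u\|\quad\text{for all }x\in C.$$

(iv) *Let $J$ be the resolvent of a maximal monotone operator and let $\theta\in(0,1]$. The run is an exact run on the resolvent $\widehat J$ of a maximal monotone operator, and*
$$\|\widehat J(x)-J(x)\|\le e^{c/\theta}\delta+\tfrac\theta2\|2J(x)-x\|\quad\text{for all }x\in X.$$

For example, take any method which converges in norm for exact operators with the constants $\alpha/2$ and $8L^2/\alpha$. By (ii), its filtered run converges in norm under nonsummable errors, to a point within a constant multiple of $\delta$ from the true solution.

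In [10] no Lipschitz constant is used, only a bound on $f$ over bounded sets. Our last result shows that there is no transfer theorem in that generality.

**Theorem 1.4.** *Let $X$ be infinite-dimensional and let $\Phi$ be a filter. Let $\{\delta_i\}_{i=0}^\infty$ be a positive nonincreasing sequence with $\sum\delta_i^2=\infty$. Then there exist a continuous $\frac1{32}$-monotone mapping $f:X\to X$ with $\|f(x)-x/32\|\le2$ for all $x$, points $x_0,\dots,x_n,w\in B(0,3)$, and vectors $y_i$ with $\|y_i-f(x_i)\|\le\delta_i$, for which the following holds. Every monotone $F:X\to X$ with $F(x_i)=z_i$, $0\le i\le n$, satisfies*
$$\|F(w)-f(w)\|\ge1/12.$$

In particular, Theorem 1.4 applies to arbitrarily small constant errors.

**Remark 1.** The filters are obtained by duality and compactness, and we make no claim about the cost of computing them. For a particular method, a direct analysis will usually give much better constants. The factor $e^{c/\theta}$ in (1.1) cannot be replaced by $o(\theta^{-1/2})$ (see Remark 3). We do not know its true order.

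**Remark 2.** In (ii) and (iii) the method must be run with the new constants. If (iv) is applied to a projection, then $\widehat J$ is a resolvent but need not be a projection. The nearby mapping depends on the run, so guarantees which hold only in expectation are not covered.

Section 2 solves an approximation problem on partially ordered sets. Section 3 applies it to the set of all possible histories of a computation and proves Theorem 1.1. Theorem 1.2 and Corollary 1.3 are proved in Section 4, and Theorem 1.4 in Section 5.

## 2. Auxiliary Results

A *forest* is a partially ordered set $V$ in which any two elements lying below a common element are comparable. For $g:V\to X$ put $\|g\|_\infty=\sup_v\|g(v)\|$. We consider functions $x,y:V\to X$ and a number $\delta>0$ such that
$$\|y(u)-y(v)\|\le\|x(u)-x(v)\|+\delta\quad\text{whenever }u<v.\tag{2.1}$$
Our aim is to remove the additive term by a bounded change of $y$.

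We dualize this problem into an inequality for Markov chains, an approach introduced for Lipschitz extension by Ball [2]. For Markov chains on metric trees, see [8].

In Lemmas 2.1–2.3 the forest $V$ is finite. Passing to the span of $x(V)\cup y(V)$, we may therefore assume that $X$ is finite-dimensional. We need the following form of the minimax theorem.

**Proposition 2.1.** *Let $\varphi_1,\dots,\varphi_m$ be continuous convex functions on a nonempty compact convex subset of a Euclidean space. If every combination of them with positive coefficients has a nonpositive minimum, then there is a point at which all of them are nonpositive.*

A *network* on $V$ is a quadratic form
$$\mathcal E(g)=\sum_{u<v}a_{uv}\|g(u)-g(v)\|^2,\qquad a_{uv}\ge0.$$
Only comparable pairs occur in it. Its *total weight* is $\sum a_{uv}$, and $\mathcal E(g,h)$ denotes the associated symmetric bilinear form. The square root of a network is a seminorm. For $\nu:V\to(0,\infty)$ put
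$$|\nu|=\sum_v\nu_v,\qquad\|g\|_\nu^2=\sum_v\nu_v\|g(v)\|^2.$$

The next lemma rests on Gaussian elimination. In probabilistic terms, this is the classical Wiener–Hopf splitting of a killed random walk at its minimum.

**Lemma 2.1.** *Let $\mathcal E$ be a network and let $\nu:V\to(0,\infty)$. There exist a stochastic matrix $A$ on $V$ and networks $S,W$, where $W$ has total weight at most $|\nu|$, such that for all $g:V\to X$,*
$$\mathcal E(Ag)+\|Ag-g\|_\nu^2=W(g),\tag{2.2}$$
$$Q(g):=S(g)+W(g)=2\mathcal E(Ag,g).\tag{2.3}$$
*Moreover,*
$$Q(g)\le2\sqrt{\mathcal E(g)W(g)},\qquad S(g)\le\mathcal E(g),\qquad Q(g)\le4\mathcal E(g).\tag{2.4}$$

*Proof.* Multiplying $\mathcal E$ and $\nu$ by the same number, we may assume that $|\nu|=1$. We first find numbers $s_{uv}\ge0$ for $u<v$ and $k_v>0$ such that, with $d_v=k_v+\sum_{u<v}s_{uv}$,
$$\mathcal E(g)+\|g\|_\nu^2=\sum_v\frac1{d_v}\Big\|d_vg(v)-\sum_{u<v}s_{uv}g(u)\Big\|^2,\tag{2.5}$$
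$$k_u=\nu_u+\sum_{v>u}k_vs_{uv}/d_v.\tag{2.6}$$

Take a maximal element $v$ and put $s_{uv}=a_{uv}$ and $k_v=\nu_v$. The terms on the left of (2.5) which contain $g(v)$ add up to
$$\frac1{d_v}\Big\|d_vg(v)-\sum_{u<v}s_{uv}g(u)\Big\|^2+\sum_{u<u'<v}\frac{s_{uv}s_{u'v}}{d_v}\|g(u)-g(u')\|^2+\sum_{u<v}\frac{k_vs_{uv}}{d_v}\|g(u)\|^2.$$
Here we used that any two elements below $v$ are comparable. After the first term is removed, we have a form of the same kind on $V\setminus\{v\}$, in which $\nu_u$ has increased by $k_vs_{uv}/d_v$ for $u<v$. Induction gives (2.5) and (2.6).

Consider a random decreasing sequence $V_0>V_1>\dots>V_\ell=:M$. Its first element has distribution $\nu$. From $v$ it moves to $u<v$ with probability $s_{uv}/d_v$, and it stops with probability $k_v/d_v$. The probabilities of visiting the elements of $V$ satisfy the triangular system (2.6), so they equal $k_v$. Hence $\mathbb P(M=v)=k_v^2/d_v$. Define
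$$Ag(v)=\mathbb E[g(M)\mid V_0=v],\qquad Gg(v)=\frac1{k_v}\Big(d_vg(v)-\sum_{u<v}s_{uv}g(u)\Big),$$
$$S(g)=\mathbb E\sum_{i<\ell}\|g(V_{i+1})-g(V_i)\|^2,\qquad W(g)=\mathbb E\|g(M)-g(V_0)\|^2.$$
Then $S$ and $W$ are networks, and $W$ has total weight at most 1.

Since
$$g(v)=\sum_{u<v}\frac{s_{uv}}{d_v}g(u)+\frac{k_v}{d_v}Gg(v),$$
the sequence
$$g(V_0),\ g(V_1),\dots,\ g(M),\ Gg(M),\ Gg(M),\dots\tag{2.7}$$
is a martingale, where stopping counts as a step. Taking expectations given $V_0$, we get $AG=I$. As $A$ and $G$ are square matrices, also $GA=I$.

The right side of (2.5) equals $\mathbb E\|Gg(M)\|^2$. The martingale property and polarization therefore give
$$\mathcal E(g,h)=\mathbb E\langle Gg(M)-g(V_0),\,Gh(M)-h(V_0)\rangle.\tag{2.8}$$
In particular, $\mathcal E(Ag)=\mathbb E\|g(M)-Ag(V_0)\|^2$. Since $Ag(V_0)$ is the conditional mean of $g(M)$, this implies (2.2).

Put $\xi=Gg(M)-g(V_0)$ and $\zeta=g(M)-g(V_0)$. The increments of (2.7) are orthogonal, so
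$$\mathbb E\|\xi\|^2=S(g)+\mathbb E\|\xi-\zeta\|^2.$$
This means that $Q(g)=2\mathbb E\langle\xi,\zeta\rangle$. By (2.8) and the equality $\mathbb E[\xi\mid V_0]=0$,
$$\mathcal E(g,Ag)=\mathbb E\langle\xi,g(M)-Ag(V_0)\rangle=\mathbb E\langle\xi,\zeta\rangle.$$
This proves (2.3).

The first inequality in (2.4) follows from (2.2), (2.3) and the Cauchy–Schwarz inequality. It implies the second because $2\sqrt{\mathcal EW}\le\mathcal E+W$, and the third because $W\le Q$. ∎

**Lemma 2.2.** *Assume (2.1). Then there is $z:V\to X$ such that $\|z-y\|_\infty\le\sqrt2\,\delta$ and*
$$\|z(u)-z(v)\|^2\le8\|x(u)-x(v)\|^2\quad\text{whenever }u<v.$$

*Proof.* We apply Proposition 2.1 on the set of all functions from $V$ to the convex hull of $y(V)$. Given $\mathcal E$ and $\nu$, it suffices to find $z$ in this set with
$$\mathcal E(z)+\|z-y\|_\nu^2\le8\mathcal E(x)+2\delta^2|\nu|.$$
Take $z=Ay$. By (2.2) the left side equals $W(y)$. By (2.1) and (2.4),
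$$W(y)\le2W(x)+2\delta^2|\nu|\le8\mathcal E(x)+2\delta^2|\nu|.\qquad∎$$

The next lemma is the main step. It reduces the excess of the squared Lipschitz constant over 1 by a fixed fraction. The idea is that, by (2.3), $\mathcal E$ is close to $(S+W)/2$ on nearly harmonic functions. On the half $W$ we can use (2.1), in which the constant is 1.

**Lemma 2.3.** *Assume (2.1), let $0<t\le7$, and suppose that*
$$\|y(u)-y(v)\|^2\le(1+t)\|x(u)-x(v)\|^2\quad\text{whenever }u<v.\tag{2.9}$$
*Put $N=\lceil5\cdot10^6/t\rceil$. Then there is $z:V\to X$ such that $\|z-y\|_\infty\le2^N\delta$ and*
$$\|z(u)-z(v)\|^2\le(1+3t/4)\|x(u)-x(v)\|^2\quad\text{whenever }u<v.$$

*Proof.* Suppose that there is no such $z$. By Proposition 2.1 there is a network $\mathcal E$ such that
$$\mathcal E(z)>(1+3t/4)\mathcal E(x)\quad\text{whenever }\|z-y\|_\infty\le2^N\delta.\tag{2.10}$$
Taking $z=y$ and using (2.9), we see that $\mathcal E(x)>0$. We normalize so that $\mathcal E(x)=1$. Then $\mathcal E(y)\le1+t\le8$.

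*Step 1. Smoothing at dyadic scales.* Let $g$ stand for either $x$ or $y$, and put $g^{-1}=g$. For $0\le j\le N$ put $r_j=2^j\delta$, and let $g^j$ minimize $\mathcal E$ over $\{h:\|h-g\|_\infty\le r_j\}$. Define $b_g^j:V\to X$ by
$$\mathcal E(h,g^j)=\sum_v\langle h(v),b_g^j(v)\rangle\quad\text{for all }h.$$

By optimality, $g^j(v)$ minimizes $\langle\cdot,b_g^j(v)\rangle$ over $B(g(v),r_j)$. Thus
$$\langle g(v)-g^j(v),b_g^j(v)\rangle=r_j\|b_g^j(v)\|.$$
Since $\|g^{j-1}-g\|_\infty\le r_j/2$, it follows that
$$\begin{aligned}\mathcal E(g^{j-1})-\mathcal E(g^j)&=\mathcal E(g^{j-1}-g^j)+2\mathcal E(g^{j-1}-g^j,g^j)\\&\ge\mathcal E(g^{j-1}-g^j)+r_j\sum_v\|b_g^j(v)\|.\end{aligned}\tag{2.11}$$

Put $\sigma_{-1}=0$ and, for $0\le j\le N$,
$$\sigma_j=t+\big(1-\mathcal E(x^j)\big)+\big(\mathcal E(y)-\mathcal E(y^j)\big),$$
$$\epsilon_j=\sigma_j-\sigma_{j-1},\qquad\eta_j=\sum_{i=0}^j2^{i-j}\epsilon_i.$$
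Then $\epsilon_j\ge0$ and $\epsilon_0\ge t$. By (2.10), $\mathcal E(y)-\mathcal E(y^j)\le t/4$. Hence
$$0<\eta_j\le\sigma_j\le5t/4+1-\mathcal E(x^j)\le10.\tag{2.12}$$

*Step 2. Each scale loses energy.* We show that
$$\sigma_j\le1040\sqrt{\eta_j},\qquad0\le j\le N.\tag{2.13}$$
Fix $j$ and write $\eta=\eta_j$. By (2.11), and because $t>0$,
$$r_j\sum_v\big(\|b_x^j(v)\|+\|b_y^j(v)\|\big)<\eta.$$
So we can choose $\nu:V\to(0,\infty)$ with
$$r_j\nu_v\ge\|b_x^j(v)\|+\|b_y^j(v)\|\ \text{ for all }v,\qquad r_j^2|\nu|=\eta.\tag{2.14}$$
Let $A,S,W,Q$ be given by Lemma 2.1. By (2.4), both $\sqrt{Q(g)}$ and $\sqrt{Q(g^j)}$ are at most 6. By (2.3), (2.14) and (2.2),
$$|Q(g^j)-2\mathcal E(g^j)|=2|\mathcal E(Ag^j-g^j,g^j)|\le2r_j\sqrt{|\nu|}\,\|Ag^j-g^j\|_\nu\le12\sqrt\eta.\tag{2.15}$$

For $0\le i\le j$ put $h^i=g^{i-1}-g^i$. Since $\|h^i\|_\infty\le3r_i/2$, we have
$$W(h^i)\le9r_i^2|\nu|=9\cdot4^{i-j}\eta.$$
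By (2.11), $\mathcal E(h^i)\le\epsilon_i\le2^{j-i}\eta$. Now (2.4) gives $Q(h^i)\le6\cdot2^{(i-j)/2}\eta$, and therefore
$$\sqrt{Q(g-g^j)}\le\sqrt{6\eta}\sum_{k\ge0}2^{-k/4}\le16\sqrt\eta.$$
Consequently $|Q(g)-Q(g^j)|\le12\cdot16\sqrt\eta$. Together with (2.15), this yields
$$|Q(g)-2\mathcal E(g^j)|\le204\sqrt\eta\quad\text{for }g=x\text{ and }g=y.\tag{2.16}$$

Next we compare $Q(y)$ with $Q(x)$. By (2.9) and (2.4),
$$S(y)\le(1+t)S(x)\le S(x)+t.$$
By (2.1), Minkowski's inequality, and the bounds $\delta^2|\nu|\le\eta\le10$ and $W(x)\le4$,
$$W(y)\le\big(\sqrt{W(x)}+\sqrt\eta\big)^2\le W(x)+8\sqrt\eta.$$
Adding these inequalities and using (2.16), we obtain
$$2\mathcal E(y^j)\le2\mathcal E(x^j)+t+416\sqrt\eta.$$
By (2.10) the left side exceeds $2+3t/2$. Hence
$$t/2+2\big(1-\mathcal E(x^j)\big)\le416\sqrt\eta.$$
Multiplying by $5/2$ and using (2.12), we get (2.13).

*Step 3. There are too many scales.* Put $\tau_j=\eta_0+\dots+\eta_j$. Then $t\le\tau_j\le2\sigma_j$. By (2.13), for $1\le j\le N$,
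$$\frac1{\tau_{j-1}}-\frac1{\tau_j}=\frac{\eta_j}{\tau_{j-1}\tau_j}\ge\frac{\eta_j}{4\sigma_j^2}\ge\frac1{2080^2}.$$
Summation gives $N\le2080^2/t<5\cdot10^6/t$, contrary to the choice of $N$. ∎

**Lemma 2.4.** *There is an absolute constant $c_0$ with the following property. Let $V$ be any forest, finite or not, assume (2.1), and let $\theta\in(0,1]$. Then there is $z:V\to X$ such that $\|z-y\|_\infty\le e^{c_0/\theta}\delta$ and*
$$\|z(u)-z(v)\|\le(1+\theta)\|x(u)-x(v)\|\quad\text{whenever }u<v.\tag{2.17}$$

*Proof.* First let $V$ be finite. Put $t_k=7(3/4)^k$ and $N_k=\lceil5\cdot10^6/t_k\rceil$. We construct functions $y_{(k)}$ which satisfy (2.9) with $t=t_k$, and numbers $K_k\ge2$ with $\|y_{(k)}-y\|_\infty\le K_k\delta$.

Lemma 2.2 provides $y_{(0)}$ with $K_0=2$. The function $y_{(k)}$ satisfies (2.1) with $3K_k\delta$ in place of $\delta$. So Lemma 2.3 provides $y_{(k+1)}$ with $K_{k+1}=2^{N_k+2}K_k$.

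Let $m$ be the first index with $t_m\le2\theta$. Then $y_{(m)}$ satisfies (2.17). Since $\sum_{k<m}1/t_k\le2/\theta$, we have $K_m\le e^{c_0/\theta}$ with an absolute constant $c_0$.

Now let $V$ be arbitrary. The set $\prod_{v\in V}B(y(v),e^{c_0/\theta}\delta)$ is compact in the product of the weak topologies. Each inequality (2.17) defines a closed subset of it. Every finite subset of $V$ is a forest, so any finitely many of these closed sets have a common point. Hence all of them do. ∎

## 3. Proof of Theorem 1.1

Let $V$ be the set of all finite sequences $v=((x_0,y_0),\dots,(x_n,y_n))$ in $X\times X$ such that
$$\|y_i-y_j\|\le\|x_i-x_j\|+2\delta\quad\text{for all }i,j\le n.$$
Write $u<v$ if $u$ is a proper initial segment of $v$. Then $V$ is a forest. The functions $x(v)=x_n$ and $y(v)=y_n$ satisfy (2.1) with $2\delta$ in place of $\delta$.

Let $z$ be given by Lemma 2.4. Define $\Phi=z$ on $V$ and $\Phi=0$ elsewhere. This filter depends only on $X$, $\theta$ and $\delta$. Put $c=c_0+2$, so that $2e^{c_0/\theta}+1\le e^{c/\theta}$.

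Let $T$, $x_i$ and $y_i$ be as in the theorem. By Proposition 1.1(a) we may assume that $D=X$. We look for $\widetilde T$ in
$$\prod_{p\in X}B\big(T(p),e^{c/\theta}\delta\big),$$
which is compact in the product of the weak topologies. Each of the conditions
$$\widetilde T(x_i)=z_i,\qquad\|\widetilde T(p)-\widetilde T(q)\|\le(1+\theta)\|p-q\|\tag{3.1}$$
defines a closed set. It is therefore enough to satisfy finitely many of them. Suppose that these involve only indices $i\le n$ and points $p_1,\dots,p_m$.

The sequence
$$(x_0,y_0),\dots,(x_n,y_n),\ (p_1,T(p_1)),\dots,(p_m,T(p_m))$$
belongs to $V$, and its initial segments are pairwise comparable. For each such segment $v$ put $\widetilde T(x(v))=z(v)$. By (2.17) this is a well-defined $(1+\theta)$-Lipschitz mapping on a finite set, and $\widetilde T(x_i)=z_i$ for $i\le n$. Moreover,
$$\|z(v)-T(x(v))\|\le2e^{c_0/\theta}\delta+\delta\le e^{c/\theta}\delta.$$
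Putting $\widetilde T=T$ at all other points, we satisfy the chosen conditions (3.1). The theorem follows by compactness. ∎

## 4. Proofs of Theorem 1.2 and Corollary 1.3

*Proof of Theorem 1.2.* Put
$$a=L^2/\mu,\qquad\rho=a+\mu/2,\qquad\theta=\mu^2/(3L^2),\qquad T=\rho^{-1}\big((\alpha+a)I-f\big).$$
For $p,q\in D$,
$$\rho^2\|T(p)-T(q)\|^2\le\big((\alpha+a)^2-2\alpha(\alpha+a)+L^2\big)\|p-q\|^2\le(a^2+L^2)\|p-q\|^2.$$
Since $a^2+L^2\le\rho^2$, the mapping $T$ is nonexpansive.

The vectors $\rho^{-1}((\alpha+a)x_i-y_i)$ are within $\delta/\rho$ of $T(x_i)$. Apply to them the filter of Theorem 1.1 with the parameters $\theta$ and $\delta/\rho$. Its outputs are $\widetilde T(x_i)$. Put
$$F=(\alpha+a)I-\rho\widetilde T,\qquad z_i=F(x_i).$$
Each $z_i$ is determined by the data up to time $i$, so this defines a filter.

Since $\theta\rho\le\mu/2$, the mapping $\rho\widetilde T$ is $(a+\mu)$-Lipschitz. Hence $F$ is $(\alpha-\mu)$-monotone, and its Lipschitz constant is at most $\alpha+2a+\mu\le4L^2/\mu$. Finally, for $x\in D$,
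$$\|F(x)-f(x)\|=\rho\|\widetilde T(x)-T(x)\|\le e^{c/\theta}\delta.\qquad∎$$

*Proof of Corollary 1.3.* Suppose that all the values received by a deterministic method are values of one mapping. Then, by induction, its run coincides with its exact run on that mapping. It remains to exhibit the mapping in each case. The outputs of the filter are modified by the same pointwise formulas.

(i) Put $\lambda=\ln(R/\delta)$ and fix $p\in C$. If $\lambda<2c$, the constant mapping $\widehat T=p$ suffices. Otherwise apply Theorem 1.1 with $\theta=2c/\lambda$ and put
$$\widehat T(x)=P_C\big(p+(1+\theta)^{-1}(\widetilde T(x)-p)\big).$$
This mapping is nonexpansive, and for $x\in C$,
$$\|\widehat T(x)-T(x)\|\le e^{c/\theta}\delta+\theta R=Re^{-\lambda/2}+2cR/\lambda\le(2c+1)R/\lambda.$$

(ii) Apply Theorem 1.2 with $\mu=\alpha/2$. Let $u_*$ and $u$ solve the variational inequalities for $f$ and $F$, respectively. Then $\langle f(u_*),u-u_*\rangle\ge0\ge\langle F(u),u-u_*\rangle$. Hence
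$$\alpha\|u-u_*\|^2\le\langle f(u)-f(u_*),u-u_*\rangle\le\langle f(u)-F(u),u-u_*\rangle,$$
and the bound follows.

(iii) Apply Theorem 1.2 with $\alpha=0$ and $\mu=\epsilon/(2R)$. The operator $F+\mu I$ is monotone and $(5L^2/\mu)$-Lipschitz. On $C$ it differs from $f$ by at most $\epsilon$, which gives the assertion.

(iv) By Minty's theorem [4], the resolvents of maximal monotone operators are exactly the firmly nonexpansive mappings $X\to X$. Apply Theorem 1.1 to $T=2J-I$, whose values are known up to $2\delta$. Then
$$\widehat J=\tfrac12\big(I+(1+\theta)^{-1}\widetilde T\big)$$
is firmly nonexpansive and satisfies the stated bound. ∎

## 5. Proof of Theorem 1.4

Since $\sum\delta_i^2=\infty$, we can choose $h_1\ge\dots\ge h_n>0$ with $\sum h_k=1$ and $h_k\le4\delta_{k-1}^2$. Put $h_{n+1}=0$ and $s_k=h_1+\dots+h_k$, with $s_0=0$. For orthonormal vectors $e_0,\dots,e_n$ and $0\le k\le n$ define
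$$b_k=\sum_{i=1}^k\sqrt{h_i}\,e_i,\qquad v_k=e_0+b_k,\qquad x_k=\sum_{i=1}^kh_iv_i,\qquad y_k=\tfrac34s_ke_0-b_k.$$

We choose the vectors $e_k$ one at a time. As $x_0=y_0=0$, the output $z_0$ does not depend on them, and we take $e_0\perp z_0$. Once $e_0,\dots,e_k$ are chosen, the output $z_k$ is determined. We then take $e_{k+1}$ orthogonal to $e_0,\dots,e_k$ and to $z_k$. Thus
$$\langle z_0,v_0\rangle=0,\qquad\langle z_{k-1},v_k\rangle=\langle z_{k-1},v_{k-1}\rangle\quad(1\le k\le n).\tag{5.1}$$

Put
$$g_k=y_k-\tfrac12\sqrt{h_{k+1}}\,e_{k+1}\quad(k<n),\qquad g_n=y_n,$$
$$w=x_n+\tfrac12v_n,\qquad g=g_n+\tfrac18e_0.$$
Then $\|g_k-y_k\|\le\delta_k$. The vectors $v_k$, $g_k$ and $g$ have norms at most $\sqrt2$, and the points $x_k$ and $w$ lie in $B(0,3)$.

Let $j<k\le n$ and $\Delta=s_k-s_j$. For $j<m\le k$,
$$\langle g_k-g_j,v_m\rangle=\tfrac34\Delta-(s_m-s_j)+\tfrac12h_{j+1}.\tag{5.2}$$
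We have $h_{j+1}\ge h_m$ and
$$\sum_{m=j+1}^kh_m(s_m-s_j-h_m/2)=\Delta^2/2.$$
Multiplying (5.2) by $h_m$ and summing, we obtain
$$\langle g_k-g_j,x_k-x_j\rangle\ge\Delta^2/4\ge\|x_k-x_j\|^2/8.\tag{5.3}$$

Now let $j\le n$ and $\Delta=1-s_j$. By (5.2), $\langle g_n-g_j,v_n\rangle\ge-\Delta/4$. Therefore
$$\langle g-g_j,w-x_j\rangle\ge\frac{\Delta^2}4-\frac\Delta8+\frac18\Big(\Delta+\frac12\Big)\ge\frac18\Big(\Delta+\frac12\Big)^2\ge\frac{\|w-x_j\|^2}{16}.\tag{5.4}$$

Define $f_0(x_k)=g_k-x_k/32$ and $f_0(w)=g-w/32$. This mapping takes values in $B(0,2)$. By (5.3) and (5.4) it is strictly monotone on its finite domain, so a small positive multiple of it is firmly nonexpansive. By Proposition 1.1(b), $f_0$ extends to a continuous monotone mapping $X\to B(0,2)$.

Put $f=f_0+I/32$. Then $f$ has the properties listed in the theorem, $f(x_k)=g_k$ and $f(w)=g$.

Let $F$ be monotone with $F(x_k)=z_k$ for all $k\le n$. Since $x_k-x_{k-1}=h_kv_k$, we have $\langle z_k,v_k\rangle\ge\langle z_{k-1},v_k\rangle$. By (5.1) and induction,
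$$\langle z_n,v_n\rangle\ge0.\tag{5.5}$$
Since $w-x_n=v_n/2$, also $\langle F(w),v_n\rangle\ge0$. On the other hand,
$$\langle f(w),v_n\rangle=\tfrac34-1+\tfrac18=-\tfrac18.$$
As $\|v_n\|=\sqrt2$, we conclude that
$$\|F(w)-f(w)\|\ge\frac1{8\sqrt2}>\frac1{12}.\qquad∎$$

**Remark 3.** Take $h_k=1/n$ and $\delta=1/(2\sqrt n)$ in this construction. For $j<k$ and $\Delta=s_k-s_j$,
$$\|g_k-g_j\|^2\le2\Delta\le2n\|x_k-x_j\|^2.$$
So on $D=\{x_0,\dots,x_n\}$ the mapping $f$ is $\frac18$-monotone and $2\sqrt n$-Lipschitz. The reduction in the proof of Theorem 1.2, with $\mu=1/8$, uses $\theta=1/(768n)$ and produces a monotone $F$. By (5.5) and the equality $\langle g_n,v_n\rangle=-1/4$,
$$\|F(x_n)-f(x_n)\|\ge\frac1{4\sqrt2}=\sqrt{n/8}\;\delta.$$
Hence, in infinite dimensions, the factor in (1.1) must be at least a constant multiple of $\theta^{-1/2}$. In particular, no finite factor works for $\theta=0$.
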